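\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sets}{\mathcal S}
\newcommand{\Trees}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Ambiguity of Small Rectangle Coverings of the\\ Spanning Tree Slack Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The support of the slack matrix of the Spanning Tree polytope of the complete graph on $n$ nodes can be covered by $O(n^2\log n)$ rectangles (Khoshkhah and Theis, 2017), and this number is optimal (Pelleriti and Pokutta, 2026). The covering which comes from the formulation of Wong and Martin has $\Theta(n^3)$ rectangles, but it covers an entry of value~$s$ exactly $s$ times.

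We determine, up to a constant factor, how much overlap a polynomial saving requires. For fixed $\delta>0$, every covering by at most $n^{3-\delta}$ rectangles covers some entry of value~$1$ at least $\Omega_\delta(\log n)$ times. Conversely, we construct a covering by $O(n^2\log n)$ rectangles which covers every entry of value~$s$ at most $O(s\log n)$ times. The lower bound also holds with real weights: every matrix which is entrywise within a factor $o(\log n)$ of the slack matrix has nonnegative rank at least $n^{3-o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\Trees$ be the set of trees on the node set $[n]:=\{1,\dots,n\}$, each regarded as a set of edges, and let $\Sets:=\{S\subsetneq[n] : |S|>1\}$. The Spanning Tree polytope $P_n$ is the convex hull of the characteristic vectors of the members of~$\Trees$. By a theorem of Edmonds~\cite{Edmonds}, it consists of the nonnegative vectors $x$ with coordinate sum $n-1$ which satisfy
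\[
  \sum_{e\in\binom S2}x_e\le |S|-1\qquad\text{for all } S\in\Sets .
\]
The slack of a tree~$T$ in the inequality for~$S$ is
\[
  s(S,T):=(\text{number of components of the forest $T[S]$ induced by $S$})-1 .
\]
We call $s\colon\Sets\times\Trees\to\RR$ the \textit{slack matrix}, leaving out the rows of the nonnegativity inequalities. The \textit{nonnegative rank} $\rk_+M$ of a matrix is the least number of nonnegative rank-one matrices with sum~$M$. The extension complexity of~$P_n$ is at least $\rk_+s$, which in turn is at least the number of rectangles needed to cover the support of~$s$ \cite{Yannakakis}. Such a covering is the same thing as a nondeterministic communication protocol for the statement ``$s(S,T)>0$'', with one certificate for each rectangle.

The formulation of Wong~\cite{Wong} and Martin~\cite{Martin} has size $O(n^3)$. Khoshkhah and Theis~\cite{KT} found a protocol with only $O(n^2\log n)$ certificates, so the support of~$s$ cannot explain a cubic extension complexity. Fooling sets~\cite{KTfool} and the hyperplane separation bound for~$s$ \cite{Brugger} even stop at $O(n^2)$. Recently, Pelleriti and Pokutta~\cite{PP} proved that $\Omega(n^2\log n)$ certificates are necessary. A later version of their paper gives a near-cubic lower bound for the extension complexity.

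So the number of certificates in~\cite{KT} cannot be improved. In another respect, however, that protocol is far from the cubic one. The cubic protocol accepts exactly $s(S,T)$ certificates on input $(S,T)$, which is why it gives an extended formulation. The protocol in~\cite{KT} can accept $\Omega(n^2)$ certificates on an input with slack~$1$. Let us say that a protocol has \textit{ambiguity} at most~$K$ if it accepts at most $K\cdot s(S,T)$ certificates on every input $(S,T)$. How small can the ambiguity be made without returning to nearly $n^3$ certificates? The answer is $\Theta(\log n)$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item There is a protocol for the support of~$s$ with at most $2n^2\lceil\log_2n\rceil$ certificates and ambiguity at most $24(\log_2n+1)$.
\item For every $\delta>0$ there is a $c>0$ such that, for all large~$n$, every protocol for the support of~$s$ with at most $n^{3-\delta}$ certificates accepts more than $c\log_2n$ certificates on some input with slack~$1$.
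\end{enumerate}
\end{theorem}

In terms of bits, the least cost of a protocol with ambiguity at most~$K$ is $(3-o(1))\log_2n$ as long as $1\le K=o(\log n)$. For $K\ge24(\log_2n+1)$, it is $2\log_2n+\log_2\log_2n+O(1)$, by part~(a) and~\cite{PP}.

Part~(b) is a special case of a theorem about real matrices.

\begin{theorem}\label{thm:rank}
For every $\delta>0$ there is a $c>0$ such that the following holds for all large~$n$. If $M\colon\Sets\times\Trees\to[0,n^3]$ satisfies
\begin{align*}
  M(S,T)&\le 1/4 &&\text{whenever } s(S,T)=0,\\
  1\le M(S,T)&\le c\log_2n &&\text{whenever } s(S,T)=1,
\end{align*}
then $\rk_+M>n^{3-\delta}$. In particular, if $s\le M\le Ks$ entrywise with $K=o(\log n)$, then $\rk_+M\ge n^{3-o(1)}$.
\end{theorem}

By Theorem~\ref{thm:main}(a), the bound $c\log_2n$ cannot be replaced by $24(\log_2n+1)$ when $\delta<1$. The case $M=s$ is a near-cubic bound for the extension complexity. Credit for that case belongs to the later version of~\cite{PP}, whose proof we have not seen. What Theorem~\ref{thm:rank} adds is that the entries of value~$1$ may be changed arbitrarily and independently, by unbounded factors, up to the order of magnitude at which the statement becomes false.

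Protocols with few accepted certificates were studied by Karchmer, Newman, Saks, and Wigderson~\cite{KNSW}. A different way of making coverings sensitive to the values of the entries is due to Oelze, Vandaele, and Weltge~\cite{OVW}. Our protocol keeps the main idea of~\cite{KT}, which is to replace a node outside of~$S$ by an interval lying next to a node in~$S$. Our lower bound approximates the factors of~$M$ by functions of few variables on a randomly planted instance, a method of Chan, Lee, Raghavendra, and Steurer~\cite{CLRS}. Its trees are double brooms with a long spine. Double brooms with a spine of three nodes, and the three kinds of connected sets in them, are used in~\cite{PP}.

\paragraph{Organization of the paper.}
Section~\ref{sec:basics} fixes the terminology and looks at the two known protocols. Our protocol is described in Section~\ref{sec:prot} and analyzed in Section~\ref{sec:correct}. Theorem~\ref{thm:rank} is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.

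\section{The Ambiguity of the Known Protocols}\label{sec:basics}
Alice holds a set $S\in\Sets$ and Bob holds a tree $T\in\Trees$. A Prover shows both of them the same \textit{certificate}, taken from a fixed finite set. Each player accepts or rejects it, depending only on the certificate and on his or her own input. We call a certificate \textit{accepted} if both players accept it. These rules form a \textit{protocol for the support of~$s$} if an accepted certificate exists precisely when $s(S,T)>0$. The \textit{cost} is the binary logarithm of the number of certificates.

The inputs on which a given certificate is accepted form a rectangle. Hence, for a protocol with $N$ certificates, the matrix which counts the accepted certificates has entries at most~$N$ and nonnegative rank at most~$N$. It vanishes where $s=0$ and is at least~$1$ elsewhere. This shows that Theorem~\ref{thm:rank} implies Theorem~\ref{thm:main}(b).

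\begin{remark}
It is necessary to measure the ambiguity relative to the slack. For $A,A'\subseteq\{3,\dots,n\}$ with $A\neq\emptyset$, let $S=\{1\}\cup A$, and let $T$ join the nodes in~$A'$ to~$2$ and all remaining nodes to~$1$. Then $s(S,T)=|A\cap A'|$, so the support of~$s$ has rank $2^{\Omega(n)}$. By inclusion--exclusion (cf.~\cite{KNSW}), a protocol with polynomially many certificates accepts $\Omega(n/\log n)$ of them on some input.
\end{remark}

\subsubsection*{The $O(n^3)$ Protocol}
Say that $t$ is \textit{between} $u$ and~$v$ if it is an interior node of the $u$--$v$ path in~$T$. We have $s(S,T)>0$ if and only if some $t\notin S$ is between two nodes $u,v\in S$. As in~\cite{KT}, such a triple $(u,t,v)$ is a \textit{witness}.

In the protocol behind the cubic formulation~\cite{FFGT}, the certificates are the triples $(u,t,v)$. Alice checks that $u=\min S$, $v\in S$, and $t\notin S$. Bob checks that $t$ is the parent of~$v$ when $T$ is rooted at~$u$. Each component of $T[S]$ not containing~$u$ gives exactly one accepted certificate, so the ambiguity is~$1$.

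\subsubsection*{The $O(n^2\log n)$ Protocol}
A certificate in~\cite{KT} consists of $u$, $v$, and the approximate position of~$t$, which is exact if $t=u+1$. Let $S$ be the set of odd numbers in~$[n]$. Let $T$ consist of a star on the smaller half of~$S$, a star on the larger half, and a path through all even numbers which joins the two centers. Then $s(S,T)=1$, but the certificate for $(u,u+1,v)$ is accepted for all $u$ in the first star and $v$ in the second. So the ambiguity is $\Omega(n^2)$.

\section{A Protocol with Logarithmic Ambiguity}\label{sec:prot}
Each player uses a recursive decomposition. For Alice, split $[n]$ into two intervals whose sizes differ by at most one, and continue until only singletons remain. The intervals other than $[n]$ which occur are the \textit{blocks}, and $R'$ denotes the sibling of the block~$R$. Every node lies in at most $\lceil\log_2n\rceil$ blocks.

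Bob decomposes his tree into connected node sets called \textit{pieces}. The first piece is~$[n]$. In each piece~$Q$ he selects a \textit{center}~$x\in Q$, and the components of $T[Q\setminus\{x\}]$ become pieces in turn. Every node~$x$ is the center of exactly one piece~$Q_x$. Let $\partial Q$ be the set of nodes outside of~$Q$ which have a neighbor in~$Q$. However the centers are selected, we have:
\begin{enumerate}[label=(\Alph*),nosep]
\item\label{p:nest} If $x\in Q_t\setminus\{t\}$, then $t\notin Q_x$. If $y\in\partial Q_t$, then $Q_y\supsetneq Q_t$.
\item\label{p:top} Every nonempty connected node set~$A$ contains a node~$x$ with $A\subseteq Q_x$.
\end{enumerate}
For~\ref{p:nest}, note that the nodes in $\partial Q_t$ are centers of pieces from which $Q_t$ descends. For~\ref{p:top}, take the center of the smallest piece containing~$A$.

For each tree, Bob fixes centers as in the following lemma (cf.~\cite{AHLT}).

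\begin{lemma}[Folklore]\label{lem:pieces}
The centers can be selected so that $|\partial Q|\le2$ for every piece~$Q$, and every node lies in at most $2\log_2n+2$ pieces.
\end{lemma}
\begin{proof}
Let $z$ be a centroid of $T[Q]$, so that every connected subset of $Q\setminus\{z\}$ has size at most $|Q|/2$. If $|\partial Q|\le1$, select~$z$. The new pieces have at most two boundary nodes and at most half the size.

If $\partial Q=\{y,y'\}$, the interior of the $y$--$y'$ path is a nonempty subset of~$Q$. Select the node~$x$ of this interior which is closest to~$z$. No new piece is adjacent to both $y$ and~$y'$. A new piece adjacent to one of them meets the path, so it does not contain~$z$, and has at most half the size. All other new pieces have boundary $\{x\}$, and are halved in the next step. Thus the size is at least halved in every two steps.
\end{proof}

The certificates are the quadruples
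\[
  (\pi,R,u,v)\qquad\text{with $\pi\in\{0,1\}$, $R$ a block, $u\in R'$, and $v\in[n]$.}
\]
There are at most $2n^2\lceil\log_2n\rceil$ of them. The players treat them as shown in Figure~\ref{fig:prot}.

\begin{figure}[htbp]
\centering
\begin{tabular}{|lp{0.75\textwidth}|}
\hline
\multicolumn{2}{|l|}{\textbf{Alice}, with input $S$ and certificate $(\pi,R,u,v)$:}\\
\hline
1.& Reject unless $R\cap S=\emptyset$ and $u$ is the smallest element of $R'\cap S$.\\
2.& If $\pi=0$ and $v\in S$, accept.\\
3.& If $\pi=1$ and $v=\min S$, accept.\\
4.& Otherwise reject.\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|lp{0.75\textwidth}|}
\hline
\multicolumn{2}{|l|}{\textbf{Bob}, with input $T$ and certificate $(\pi,R,u,v)$:}\\
\hline
1.& For all $t\in R$ which are between $u$ and $v$:\\
  & \qquad if $\pi=0$, and $t\in\partial Q_v$ or $v\in\partial Q_t$, accept;\\
  & \qquad if $\pi=1$, and $u\in Q_t$ or $v\in Q_t$, accept.\\
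2.& Otherwise reject.\\
\hline
\end{tabular}
\caption{The protocol with logarithmic ambiguity}\label{fig:prot}
\end{figure}

\section{Proof of Correctness}\label{sec:correct}
Fix an input $(S,T)$ and put $h:=\min S$. For each $t\notin S$, exactly one pair $(R,u)$ with $t\in R$ passes Alice's first step: $R$ must be the largest block which contains~$t$ and is disjoint from~$S$. Denote the node~$u$ of this pair by $u(t)$. Call $(\pi,t,v)$ a \textit{hit} if $t\notin S$, the triple $(u(t),t,v)$ is a witness, and
\begin{itemize}[nosep]
\item $\pi=0$, and $t\in\partial Q_v$ or $v\in\partial Q_t$; or
\item $\pi=1$, $v=h$, and $Q_t$ contains $u(t)$ or~$h$.
\end{itemize}
Each hit determines one accepted certificate, and every accepted certificate arises in this way. In particular, nothing is accepted if $s(S,T)=0$.

Let $H$ be the node set of the smallest subtree of~$T$ containing~$S$. For $t\in H\setminus S$, the \textit{branches} at~$t$ are the components of $T[H\setminus\{t\}]$. There are at least two of them, and $t$ is between any two nodes in different branches.

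\begin{lemma}
If $s(S,T)>0$, then there is a hit.
\end{lemma}
\begin{proof}
Suppose first that some $t\in H\setminus S$ has a branch~$A$ with $h\notin A$ and $A\subseteq Q_t$. Choose $t$ and~$A$ with $|A|$ minimum. By~\ref{p:top}, there is an $x\in A$ with $A\subseteq Q_x$. If $x\notin S$, then a branch at~$x$ which does not contain~$t$ is a proper subset of~$A$, contradicting the choice of~$A$. So $x\in S$. By~\ref{p:nest} we have $t\notin Q_x$, and since $t$ has a neighbor in~$A$, we get $t\in\partial Q_x$. Now $(0,t,x)$ is a hit if $u(t)\notin A$, and $(1,t,h)$ is a hit if $u(t)\in A$.

Suppose now that there is no such branch. As $s(S,T)>0$, the set $H\setminus S$ is nonempty. Choose $t$ in it with $|Q_t|$ maximum, and a branch~$A$ at~$t$ with $u(t)\notin A$. If $A\subseteq Q_t$, then $h\in A$, and $(1,t,h)$ is a hit. Otherwise $A$ contains a node $y\in\partial Q_t$. By~\ref{p:nest} and the choice of~$t$, we have $y\in S$, and $(0,t,y)$ is a hit.
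\end{proof}

\begin{lemma}
There are at most $24(\log_2n+1)\,s(S,T)$ hits.
\end{lemma}
\begin{proof}
Write $s=s(S,T)$. Call an edge of~$T$ joining $S$ to $H\setminus S$ a \textit{border edge}. Contract the $s+1$ components of $T[S]$ and the, say, $m$ components of $T[H\setminus S]$. This turns $T[H]$ into a tree whose $s+m$ edges are the border edges. The $m$ nodes of the second kind are pairwise nonadjacent and have degree at least~$2$. Hence $m\le s$, and there are at most $2s$ border edges.

Mark a node~$x$ if $Q_x$ contains an end of a border edge. By Lemma~\ref{lem:pieces}, at most $8(\log_2n+1)s$ nodes are marked.

For a hit $(0,t,v)$, write $\{t,v\}=\{x,y\}$ with $y\in\partial Q_x$. The $t$--$v$ path contains a border edge and lies in $Q_x\cup\{y\}$, so $x$ is marked. Given~$x$, there are at most two choices for~$y$, and the pair determines the hit. For a hit $(1,t,h)$, the piece $Q_t$ contains a path from $t\in H\setminus S$ to~$S$, so $t$ is marked. Thus each marked node accounts for at most three hits.
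\end{proof}

The two lemmas prove Theorem~\ref{thm:main}(a).

\section{Proof of the Lower Bound}\label{sec:lower}
We begin with an informal outline. Bob's tree will be a path, the \textit{spine}, with all other nodes attached as leaves to its two ends. Alice's set will omit an interval of the spine, the \textit{gap}. If there are only $n^{3-\delta}$ rank-one summands, the spine can be chosen so that none of them depends noticeably on three of its nodes. A summand which looks at two spine nodes must then use a leaf to complete a witness. We choose the distribution of Alice's set so that no leaf helps many pairs. This allows us to put the leaves which help near the left end of the gap on the left, and those which help near the right end on the right, where they are useless. So the gap has to be detected by pairs of distant nodes. This happens on logarithmically many scales, and their contributions add up.

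\subsubsection*{Notation}
We may assume $\delta\le1$. Put
\[
  k:=\lfloor n^{\delta/30}\rfloor,\qquad p:=1/k,\qquad d:=\lceil1300/\delta\rceil .
\]
All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on~$\delta$, and $n$ is large in terms of~$\delta$. In particular, $p^d\le n^{-40}$.

Let $M\colon\Sets\times\Trees\to[0,n^3]$ be at most $1/4$ where $s=0$, and between $1$ and~$K$ where $s=1$, with $K\le\log_2n$. Suppose that
\[
  M(S,T)=\sum_{i=1}^Na_i(S)\,b_i(T),\qquad a_i,b_i\ge0,\qquad N\le n^{3-\delta}\le n^3k^{-30}.
\]
We have to show that $K=\Omega(\log n)$.

Discard zero summands and scale so that $\max a_i=1$; then $b_i\le n^3$. Extend each $a_i$ by zero to all subsets of~$[n]$, and then add $n^{-7}$ to it. The addition raises the entries of~$M$ by at most $1/n$. Keeping the names $a_i$ and~$M$, we now have, for all nonempty $S\subseteq[n]$,
\begin{equation}\label{eq:M}
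  M(S,T)\le0.3\ \text{ if $T[S]$ is connected},\qquad
  1\le M(S,T)\le2K\ \text{ if $T[S]$ has two components}.
\end{equation}
Each $a_i$ is \textit{tame}, by which we mean a function $2^{[n]}\to[n^{-7},2]$.

For $q\in[0,1]^n$, let $\mu_q$ be the distribution of the random set~$S$ which contains each node~$w$ independently with probability~$q_w$, and let $\E_q$ be the corresponding expectation. For $q\in[0,p]^n$ and tame~$a$, define
\[
  \xi_w(S):=\frac{1_{w\in S}-q_w}{1-q_w},\qquad
  \xi_I:=\prod_{w\in I}\xi_w,\qquad
  \hat a(I):=\frac{\E_q[a\,\xi_I]}{\E_q[a]} .
\]
Subscripts which are sets denote products for other vectors, too. We have $\xi_w=1$ if $w\in S$, and $|\xi_w|\le2p$ otherwise. Moreover, $\E_q\xi_w=0$ and $\E_q\xi_w^2\le2p$. So $\hat a(\emptyset)=1$ and $|\hat a(I)|\le1$. The number $\hat a(I)$ is continuous in~$q$. It vanishes if $I$ contains a node~$w$ with $q_w=0$, or a node on which $a$ does not depend.

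If $q'_w=q_w(1+\omega_w)\in[0,1]$ for all~$w$, then $\mu_{q'}=\mu_q\cdot\prod_w(1+\omega_w\xi_w)$, and therefore
\begin{equation}\label{eq:tilt}
  \E_{q'}[a]=\E_q[a]\cdot\sum_{I\subseteq[n]}\hat a(I)\,\omega_I .
\end{equation}

We use Bonami's inequality (\cite{Bonami}; see \cite[Chapter~9]{ODonnell}): for independent uniform signs $\varepsilon_w$, real numbers~$\gamma_I$, and an integer $r\ge1$,
\begin{equation}\label{eq:bonami}
  \E\Bigl(\sum_I\gamma_I\varepsilon_I\Bigr)^{2r}\le\Bigl(\sum_I(2r-1)^{|I|}\gamma_I^2\Bigr)^r .
\end{equation}

\subsubsection*{Tame Functions Are Close to Juntas}
The first lemma is a simple relative of the biased hypercontractive inequalities in~\cite{KLLM}.

\begin{lemma}\label{lem:moment}
Let $q\in[0,p]^n$, let $P=\sum_{|I|\le d}\gamma_I\xi_I$, and let $r\ge1$ be an integer. Then
\[
  \bigl(\E_qP^{2r}\bigr)^{1/r}\le(8r)^d\Bigl(2^{dr}\max_I\gamma_I^2+2p\sum_I\gamma_I^2\Bigr).
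\]
\end{lemma}
\begin{proof}
If $\Phi$ is convex, $\xi$ has mean zero, $\xi'$ is an independent copy, and $\varepsilon$ is an independent uniform sign, then
$\E\Phi(\xi)\le\E\Phi(\xi-\xi')=\E\Phi(\varepsilon\xi-\varepsilon\xi')\le\E\Phi(2\varepsilon\xi)$.
Since $P^{2r}$ is convex in each variable, we may replace the $\xi_w$ by $2\varepsilon_w\xi_w$ one at a time. Applying~\eqref{eq:bonami} for fixed~$\xi$ then gives
\[
  \E_qP^{2r}\le(8r)^{dr}\,\E_q\Bigl(\sum_I\gamma_I^2\xi_I^2\Bigr)^r
  \le(8r)^{dr}\sum_{I_1,\dots,I_r}\gamma_{I_1}^2\cdots\gamma_{I_r}^2\,(2p)^{|I_1\cup\dots\cup I_r|}.
\]
Sum over $I_r$, then over $I_{r-1}$, and so on. In each step, at most $2^{dr}$ sets are contained in the union of the sets with smaller index, and every other set brings a factor of at most~$2p$.
\end{proof}

\begin{lemma}[Junta Lemma]\label{lem:junta}
There is a constant $B\ge1$ such that for every $q\in[0,p]^n$ and every tame~$a$ there is a set $J=J(a)\subseteq[n]$ with
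\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item\label{j:single} $\hat a(\{w\})\ge p$ for all $w\in J$;
\item\label{j:in} $\sum_{I\subseteq J}(4d)^{|I|}\,|\hat a(I)|\le B$;
\item\label{j:out} $\sum_{I\not\subseteq J}(4d)^{|I|}\,\hat a(I)^2\le p^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the distribution with density $a/\E_q[a]$ relative to~$\mu_q$, so that $\hat a(I)=\E_\nu\xi_I$. The density is at most $2n^7\le p^{-d/3}$. Put $J:=\{w:\nu(w\in S)\ge p^{1/3}\}$. For $w\in J$ we have $\hat a(\{w\})\ge p^{1/3}-p\ge p$, which is~\ref{j:single}.

Let $J'$ be any set of at most $p^{-1/2}$ nodes. Then $\mu_q(|S\cap J'|\ge j)\le(p|J'|)^j\le p^{j/2}$. Hence $\nu(|S\cap J'|\ge j)\le p^{j/6}$ for $j\ge d$, and
\begin{equation}\label{eq:mgf}
  \E_\nu(1+4d)^{|S\cap J'|}=O(1).
\end{equation}
A subset $J'\subseteq J$ of size $\lfloor p^{-1/2}\rfloor$ would have $\E_\nu|S\cap J'|=\Omega(p^{-1/6})$, contradicting~\eqref{eq:mgf}. So $|J|\le p^{-1/2}$, and \eqref{eq:mgf} holds for~$J$. The sum in~\ref{j:in} is at most
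\[
  \E_\nu\prod_{w\in J}(1+4d|\xi_w|)\le(1+8dp)^{|J|}\;\E_\nu(1+4d)^{|S\cap J|}=O(1).
\]

We turn to~\ref{j:out}. The $\xi_I$ are orthogonal under~$\mu_q$, with $\E_q\xi_I^2\le(2p)^{|I|}$. Bessel's inequality, applied to the density of~$\nu$, gives $\sum_I(2p)^{-|I|}\hat a(I)^2\le2n^7$. So the sets with $|I|>d$ contribute at most $(8dp)^{d+1}\cdot2n^7=O(p)$.

Let $P:=\sum\hat a(I)\xi_I$ and $W:=\sum\hat a(I)^2=\E_\nu P$, where both sums are over the sets $I\not\subseteq J$ with $|I|\le d$. Each such set contains a node $w\notin J$, so $|\hat a(I)|\le\E_\nu|\xi_w|\le2p^{1/3}$. Lemma~\ref{lem:moment} with $r=4d$ yields
\[
  W^2\le\bigl(\E_\nu P^{2r}\bigr)^{1/r}\le p^{-1/12}\bigl(\E_qP^{2r}\bigr)^{1/r}
  =O\bigl(p^{7/12}+p^{11/12}\,W\bigr).
\]
Thus $W=O(p^{7/24})$, and the sum in~\ref{j:out} is at most $(4d)^dW+O(p)\le p^{1/4}$.
\end{proof}

For a nonempty set $A\subseteq[n]$, let
\[
  \Inf_A(a):=\sum_{I\supseteq A}(2d)^{|I|}\,\hat a(I)^2 ,
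\]
and call $A$ \textit{influential} for~$a$ if $\Inf_A(a)\ge k^{-6|A|}$. By the Junta Lemma, $\{w\}$ is influential for every $w\in J(a)$, and
\begin{equation}\label{eq:total}
  \sum_A\Inf_A(a)\le\sum_I(4d)^{|I|}\,\hat a(I)^2\le2B .
\end{equation}

\subsubsection*{Choosing the Distribution}
Restricted to the sets which contain a fixed node, the slack matrix has nonnegative rank $O(n^2)$, because that node can serve as the root~$u$ in the cubic protocol. So Alice's set has to avoid the nodes on which the factorization relies heavily. Which nodes these are depends on the distribution of her set. We resolve this circularity by a fixed point argument.

A \textit{chain} is a sequence $g=(i;\rho_1,\dots,\rho_\ell)$, where $i\in[N]$, $\ell\ge0$, and the $\rho_j\colon A_j\to\{0,1\}$ are defined on pairwise disjoint nonempty sets $A_j\subseteq[n]$. Its \textit{domain} is $D(g):=A_1\cup\dots\cup A_\ell$. Put $b_g:=b_i$ and
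\[
  a_g(S):=a_i\Bigl((S\setminus D(g))\cup\bigcup_j\rho_j^{-1}(1)\Bigr).
\]
This is a tame function, and its influential sets are disjoint from $D(g)$. Given $q\in[0,p]^n$, the \textit{weight} of~$g$ is
\[
  \psi(g):=\prod_{j=1}^\ell k^{6|A_j|}\,\Inf_{A_j}\bigl(a_{(i;\rho_1,\dots,\rho_{j-1})}\bigr).
\]
The chain is \textit{essential} if every factor is at least~$1$, that is, if each $A_j$ is influential when it is added. Essential chains have weight at least~$1$.

By~\eqref{eq:total}, the extensions of a chain~$g$ by one map on a set of size~$m$ have total weight at most $2^mk^{6m}\cdot2B\cdot\psi(g)\le(4Bk^6)^m\psi(g)$. An integer $j\ge1$ can be written as an ordered sum of positive integers in fewer than $2^j$ ways. So, for every~$q$,
\begin{equation}\label{eq:chains}
  \sum_{g:\,|D(g)|=j}\psi(g)\le N(8Bk^6)^j\le Nk^{7j}.
\end{equation}
The \textit{load} $\Lambda_w(q)$ of a node~$w$ is the total weight of all chains~$g$ with $|D(g)|=3$ and $w\in D(g)$.

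\begin{lemma}\label{lem:fixed}
There is a $q\in[0,p]^n$ such that every node has load less than $2n^2k^{-4}$, and $q_w=p$ for at least $n/2$ nodes~$w$.
\end{lemma}
\begin{proof}
The load $\Lambda_w(q)$ is continuous in~$q$, and it vanishes if $q_w=0$. Let $\Lambda:=n^2k^{-4}$ and $\chi(x):=\max(0,\min(1,2-x))$. By Brouwer's theorem, the map
\[
  q\mapsto\bigl(p\,\chi(\Lambda_w(q)/\Lambda)\bigr)_{w\in[n]}
\]
of $[0,p]^n$ into itself has a fixed point~$q$. If $\Lambda_w(q)\ge2\Lambda$, then $q_w=0$ and hence $\Lambda_w(q)=0$, which is absurd. If $q_w<p$, then $\Lambda_w(q)>\Lambda$. By~\eqref{eq:chains}, this holds for at most $3Nk^{21}/\Lambda\le3nk^{-5}\le n/2$ nodes.
\end{proof}

We fix this~$q$ for the rest of the proof.

\subsubsection*{Choosing the Spine}
\begin{lemma}\label{lem:spine}
There is a set~$Z$ of $k$ nodes, all with $q_z=p$, such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
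\item\label{z:two} Every essential chain~$g$ with $D(g)\subseteq Z$ has $|D(g)|\le2$.
\item\label{z:cover} For every $w\notin Z$ there is a nonempty set $C_w\subseteq Z$ of size at most~$2d$ which meets every pair $\{v,t\}\subseteq Z$ for which $\{v,t,w\}$ is the domain of an essential chain.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be a uniformly random $k$-subset of $\{w:q_w=p\}$. It contains a given set of $j$ nodes with probability at most $(2k/n)^j$. By~\eqref{eq:chains}, \ref{z:two} fails with probability at most
\[
  \sum_{j\ge3}N(2k^8/n)^j\le16Nk^{24}n^{-3}\le16k^{-6}.
\]
For a node~$w$, let $G_w$ be the graph on $[n]\setminus\{w\}$ whose edges are the pairs which, together with~$w$, form the domain of an essential chain. By Lemma~\ref{lem:fixed}, it has fewer than $2n^2k^{-4}$ edges. So $Z$ contains $d$ pairwise disjoint edges of~$G_w$ with probability at most
\[
  (2n^2k^{-4})^d\,(2k/n)^{2d}=(8/k^2)^d\le n^{-40}.
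\]
Hence there is a~$Z$ which satisfies~\ref{z:two} and for which this happens for no~$w$. Let $C_w$ be the node set of a maximal matching of $G_w[Z]$, or an arbitrary singleton in~$Z$ if that matching is empty.
\end{proof}

Rename the nodes so that $Z=\{1,\dots,k\}$, and put $L:=[n]\setminus Z$. Start with the $N$ chains with $\ell=0$. As long as one of the present chains~$g$ has a set $A\subseteq Z$ which is influential for~$a_g$, replace $g$ by its $2^{|A|}$ extensions by a map on~$A$. All chains which occur are essential and have their domain in~$Z$, so their domains have size at most~$2$. The process therefore stops, with at most $4N$ chains. We call these the \textit{terms}.

A term is \textit{active} at $X\subseteq Z$ if $X$ contains all nodes to which the term assigns~$1$, and none to which it assigns~$0$. For each~$X$ and each~$i$, exactly one term with first entry~$i$ is active. Hence
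\begin{equation}\label{eq:terms}
  M(S,T)=\sum_{g\text{ active at }S\cap Z}a_g(S)\,b_g(T).
\end{equation}
Write $J_g:=J(a_g)\cap L$. Every term~$g$ has the following two properties:
\begin{align}
  \Inf_A(a_g)&<k^{-6|A|} &&\text{for all nonempty } A\subseteq Z;\label{eq:quiet}\\
  D(g)\cap C_w&\ne\emptyset &&\text{if $|D(g)|=2$ and $w\in J_g$.}\label{eq:anchor}
\end{align}
The first is the stopping condition. For the second, note that $\{w\}$ is influential for~$a_g$, so $D(g)\cup\{w\}$ is the domain of an essential chain.

\subsubsection*{Choosing the Tree}
For $\phi\in\{-1,1\}^L$, let $T_\phi$ consist of the path $1,2,\dots,k$, with each $w\in L$ attached to node~$1$ if $\phi_w=-1$, and to node~$k$ if $\phi_w=1$.

A \textit{test} is a pair $(X,\sigma)$ with $X\subseteq Z$ and $\sigma\in\{-1,0,1\}^L$. Given~$\phi$, it defines a random set~$S$: we put $S\cap Z=X$, and include each $w\in L$ independently with probability $q_w(1+\sigma_w\phi_w)$. The expectation is denoted by $\E_{X,\sigma}$. If $\sigma_w\ne0$, then $w$ can lie in~$S$ only if $\phi_w=\sigma_w$.

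For $1\le x$ and $x+2\le y\le k$, define $X_{xy}:=\{1,\dots,x\}\cup\{y,\dots,k\}$ and
\[
  \sigma^{xy}_w:=\begin{cases}-1,&\text{if }\dist(x,C_w)\le\dist(y,C_w);\\ +1,&\text{otherwise,}\end{cases}
\]
where $\dist(x,C):=\min_{z\in C}|x-z|$. For each such pair $(x,y)$ we use five tests:
\begin{gather}
  (X_{xy},\mathbf 0),\qquad(X_{xy},\sigma^{xy});\label{eq:tests1}\\
  (Z,\sigma^{xy}),\qquad(\{1,\dots,x\},-\one),\qquad(\{y,\dots,k\},\one).\label{eq:tests0}
\end{gather}
In the tests~\eqref{eq:tests1}, the forest $T_\phi[S]$ always has two components. In the tests~\eqref{eq:tests0}, it is always connected. The list of tests does not depend on~$\phi$.

For a term~$g$, put
\[
  F_g(\sigma):=\sum_{I\subseteq J_g}\hat a_g(I)\,\sigma_I\,\phi_I ,\qquad\text{and let}\quad \tau:=2p^{1/16}.
\]

\begin{lemma}\label{lem:tree}
There is a~$\phi$ such that, for all terms~$g$ and all tests $(X,\sigma)$ in \eqref{eq:tests1} and~\eqref{eq:tests0},
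\[
  \bigl|\,\E_{X,\sigma}[a_g]/\E_q[a_g]-F_g(\sigma)\,\bigr|\le\tau .
\]
\end{lemma}
\begin{proof}
Fix a term and a test. Apply~\eqref{eq:tilt} with $\omega_z=k-1$ for $z\in X$, $\omega_z=-1$ for $z\in Z\setminus X$, and $\omega_w=\sigma_w\phi_w$ for $w\in L$. The difference in the lemma equals
\[
  \sum_{I\subseteq L,\ I\not\subseteq J_g}\hat a_g(I)\,\sigma_I\phi_I
  \;+\sum_{\emptyset\ne A\subseteq Z}\omega_A\sum_{I\subseteq L}\hat a_g(A\cup I)\,\sigma_I\phi_I .
\]
Regard it as a polynomial in~$\phi$, and give $\sum_I\gamma_I\phi_I$ the norm $(\sum_I(2d)^{|I|}\gamma_I^2)^{1/2}$. The first sum has norm at most $p^{1/8}$, by Lemma~\ref{lem:junta}\ref{j:out}. The summand for~$A$ has norm at most $k^{|A|}\Inf_A(a_g)^{1/2}\le k^{-2|A|}$, by~\eqref{eq:quiet}. So the whole polynomial has norm at most
\[
  p^{1/8}+(1+k^{-2})^k-1\le2p^{1/8}.
\]
Let $\phi$ be uniformly random. By~\eqref{eq:bonami} with $r=d$ and Markov's inequality, the absolute value of the polynomial exceeds~$\tau$ with probability at most $p^{d/8}\le n^{-5}$. There are at most $4N\cdot5k^2\le n^3$ pairs of a term and a test, so some~$\phi$ works for all of them.
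\end{proof}

\subsubsection*{Summing over the Gaps}
Fix this~$\phi$, and put $T:=T_\phi$ and $\lambda_g:=b_g(T)\,\E_q[a_g]\ge0$. By~\eqref{eq:terms} and Lemma~\ref{lem:tree}, in each of our tests $\E_{X,\sigma}M(S,T)$ is a sum of nonnegative contributions, one for each term active at~$X$, and the contribution of~$g$ differs from $\lambda_gF_g(\sigma)$ by at most $\tau\lambda_g$. Since $F_g(\mathbf 0)=1$, the first test in~\eqref{eq:tests1} and~\eqref{eq:M} give
\begin{equation}\label{eq:budget}
  \sum_{g\text{ active at }X_{xy}}\lambda_g\le\frac{2K}{1-\tau}\le3K\qquad\text{for all }(x,y).
\end{equation}

For $w\in J_g$, put $\iota_{g,w}:=2\sum_{I:\,w\in I\subseteq J_g}|\hat a_g(I)|$. Changing the entry~$\sigma_w$ changes $F_g(\sigma)$ by at most $\iota_{g,w}$. By Lemma~\ref{lem:junta}\ref{j:in},
\begin{equation}\label{eq:bounded}
  |F_g(\sigma)|\le B\qquad\text{and}\qquad\sum_{w\in J_g}\iota_{g,w}\le B .
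\end{equation}

Since $|D(g)|\le2$, every term is of exactly one of the following four kinds. For each kind we define a number $\Delta_g(x,y)$.
\begin{itemize}
\item A \textit{positive} term assigns~$0$ to no node. Put $\Delta_g(x,y):=0$.
\item A \textit{negative} term has a nonempty domain and assigns~$0$ to all of it. Put $\Delta_g(x,y):=B$.
\item A \textit{left} term assigns $1$ to a node~$v$ and $0$ to a node $t>v$. Let $\Delta_g(x,y)$ be the sum of the $\iota_{g,w}$ with $\sigma^{xy}_w=+1$.
\item A \textit{right} term assigns $1$ to a node~$v$ and $0$ to a node $t<v$. Let $\Delta_g(x,y)$ be the sum of the $\iota_{g,w}$ with $\sigma^{xy}_w=-1$.
\end{itemize}
Let $\Delta(x,y)$ be the sum of $\lambda_g\Delta_g(x,y)$ over the terms active at~$X_{xy}$.

\begin{lemma}\label{lem:each}
For every pair $(x,y)$, we have $\Delta(x,y)\ge1/20$.
\end{lemma}
\begin{proof}
All sums in this proof are over terms active at~$X_{xy}$. A positive term is also active at~$Z$. An active left term has $v\le x<t<y$, so it is also active at $\{1,\dots,x\}$. Likewise, an active right term is also active at $\{y,\dots,k\}$. As all contributions are nonnegative, the three tests~\eqref{eq:tests0} and~\eqref{eq:M} show that each of
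\[
  \sum_{g\text{ positive}}\lambda_g\bigl(F_g(\sigma^{xy})-\tau\bigr),\qquad
  \sum_{g\text{ left}}\lambda_g\bigl(F_g(-\one)-\tau\bigr),\qquad
  \sum_{g\text{ right}}\lambda_g\bigl(F_g(\one)-\tau\bigr)
\]
is at most~$0.3$. The value $F_g(\sigma^{xy})$ is at most $F_g(-\one)+\Delta_g(x,y)$ for a left term, at most $F_g(\one)+\Delta_g(x,y)$ for a right term, and at most $\Delta_g(x,y)$ for a negative term. So the second test in~\eqref{eq:tests1}, with \eqref{eq:M} and~\eqref{eq:budget}, gives
\[
  1\le\sum_g\lambda_g\bigl(F_g(\sigma^{xy})+\tau\bigr)\le0.9+6K\tau+\Delta(x,y).
\]
Finally, $6K\tau\le1/20$, because $K\le\log_2n$ and $\tau=n^{-\Omega(1)}$.
\end{proof}

\begin{lemma}\label{lem:all}
We have $\displaystyle\sum_{(x,y)}\frac{\Delta(x,y)}{y-x}=O(Kk)$.
\end{lemma}
\begin{proof}
We consider only terms which are active at some~$X_{xy}$.

Let $g$ be negative and $t\in D(g)$. If $g$ is active at~$X_{xy}$, then $x<t<y$. For each~$j$, fewer than $j$ such pairs have $y-x=j$. So $g$ adds at most $Bk\lambda_g$ to the sum. All negative terms under consideration are active at~$X_{1k}$. By~\eqref{eq:budget}, together they add at most $3BKk$.

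Let $g$ be a left term with nodes $v<t$, put $e_g:=t-v$, and let $w\in J_g$. Suppose that $g$ is active at~$X_{xy}$ and $\sigma^{xy}_w=+1$. Then $v\le x<t<y$. By~\eqref{eq:anchor}, $C_w$ contains $v$ or~$t$, so
\[
  \dist(y,C_w)\le\dist(x,C_w)\le e_g .
\]
Thus $y$ lies in the set $Y:=\{y'\in Z: y'>t,\ \dist(y',C_w)\le e_g\}$. This set does not depend on~$x$, and it has at most $2d(2e_g+1)\le6de_g$ elements. If $x=t-i$ and $y$ is the $j$th smallest element of~$Y$, then $y-x\ge i+j$. So the sum of $1/(y-x)$ over all these pairs $(x,y)$ is at most
\[
  \sum_{i=1}^{e_g}\sum_{j=1}^{6de_g}\frac1{i+j}\le e_g+6de_g\le7de_g ,
\]
because each value $m$ of $i+j$ occurs fewer than $m$ times. By~\eqref{eq:bounded}, $g$ adds at most $7dB\,e_g\lambda_g$ to the sum in the lemma.

Now $t<k$, so $g$ is active at $X_{xk}$ for each of the $e_g$ values $x=v,\dots,t-1$. Adding up~\eqref{eq:budget} for the pairs $(x,k)$ gives $\sum_{g\text{ left}}e_g\lambda_g\le3Kk$. Hence the left terms add at most $21dBKk$. The same bound holds for the right terms, by reversing the spine: for them, $\sigma^{xy}_w=-1$ gives $\dist(x,C_w)\le\dist(y,C_w)\le v-t$, and we use~\eqref{eq:budget} for the pairs $(1,y)$.
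\end{proof}

There are $k-j$ pairs $(x,y)$ with $y-x=j$. Lemmas \ref{lem:each} and~\ref{lem:all} therefore give
\[
  \frac1{20}\sum_{j=2}^{k-1}\frac{k-j}{j}=O(Kk).
\]
The left-hand side is $\Omega(k\log k)$, so $K=\Omega(\log k)=\Omega(\log n)$. This proves the first statement of Theorem~\ref{thm:rank}. If $s\le M\le Ks$ with $K=o(\log n)$, then its hypotheses hold for every fixed~$\delta$ and all large~$n$, which gives the second statement. Theorem~\ref{thm:main}(b) follows as explained in Section~\ref{sec:basics}.

\section{Conclusions}\label{sec:concl}
The support of the Spanning Tree slack matrix forces only $\Theta(n^2\log n)$ rectangles. One more combinatorial requirement, namely that the entries of value~$1$ be covered $o(\log n)$ times, raises this number to $n^{3-o(1)}$. A sufficiently large logarithmic bound on the ambiguity, on the other hand, costs only a constant factor.

Two questions remain. First, we do not know how the exponent falls from $3$ to~$2$ when the ambiguity is $\alpha\log_2n$ and the constant~$\alpha$ grows. Second, our protocol bounds the number of accepted certificates in terms of the slack only from above: on an input with large slack it may accept far fewer than $s(S,T)$. So we have not shown that the logarithm is optimal for two-sided approximation. Is there a matrix~$M$ with $s\le M\le O(\log n)\cdot s$ and nonnegative rank $n^{3-\Omega(1)}$?

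\begin{thebibliography}{99}\small
\bibitem{AHLT} S.~Alstrup, J.~Holm, K.~de Lichtenberg, and M.~Thorup. Maintaining information in fully dynamic trees with top trees. \textit{ACM Trans. Algorithms} 1 (2005).
\bibitem{Bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \textit{Ann. Inst. Fourier} 20 (1970).
\bibitem{Brugger} M.~Brugger. Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes. arXiv:1911.01541.
\bibitem{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \textit{J. ACM} 63 (2016).
\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \textit{Combinatorial Structures and Their Applications}, 1970.
\bibitem{FFGT} Y.~Faenza, S.~Fiorini, R.~Grappe, and H.~R. Tiwary. Extended formulations, non-negative factorizations and randomized communication protocols. arXiv:1105.4127.
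\bibitem{KNSW} M.~Karchmer, I.~Newman, M.~Saks, and A.~Wigderson. Non-deterministic communication complexity with few witnesses. \textit{J. Comput. System Sci.} 49 (1994), 247--257.
\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer. Hypercontractivity for global functions and sharp thresholds. \textit{J. Amer. Math. Soc.} 37 (2024).
\bibitem{KTfool} K.~Khoshkhah and D.~O. Theis. Fooling sets and the spanning tree polytope. arXiv:1701.00350.
\bibitem{KT} K.~Khoshkhah and D.~O. Theis. On the combinatorial lower bound for the extension complexity of the spanning tree polytope. arXiv:1702.01424.
\bibitem{Martin} R.~K. Martin. Using separation algorithms to generate mixed integer model reformulations. \textit{Oper. Res. Lett.} 10 (1991).
\bibitem{ODonnell} R.~O'Donnell. \textit{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OVW} M.~Oelze, A.~Vandaele, and S.~Weltge. Computing the extension complexities of all 4-dimensional 0/1-polytopes. arXiv:1406.4895.
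\bibitem{PP} N.~Pelleriti and S.~Pokutta. A superquadratic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026. Later version: A near-cubic lower bound on the extension complexity of the spanning tree polytope.
\bibitem{Wong} R.~T. Wong. Integer programming formulations of the traveling salesman problem. In \textit{Proc. IEEE International Conference on Circuits and Computers}, 1980.
\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \textit{J. Comput. System Sci.} 43 (1991).
\end{thebibliography}

\end{document}
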